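# Optimal value bounds in interval fractional linear programming with affine dependencies in the objective: exact methods and sharp limits of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the range of optimal values of a fractional linear program with interval constraints, whose objective coefficients depend affinely on common parameters from a polytope. All instances are assumed to be feasible and to have positive denominators. For one type of dependency and $m$ equations, Mostafaee and Hladík compute the lower bound by 4 linear programs and the upper bound by $2^{m+2}$. We reduce these numbers to 1 and $2^m+2$. We also compute the upper bound exactly, in time $2^m$ times a polynomial, for every affine dependency in the objective. The base 2 is optimal under the strong exponential time hypothesis. For the lower bound, we classify all dependency patterns repeated over independent blocks of variables: either one linear program is exact, or the problem is strongly NP-hard. Moreover, every gap of this linear program yields a matching NP-hardness gap. As an application, with positive data and prices known up to a factor $\rho$, the pessimistic revenue efficiency is approximable within $\rho$ and, unless P = NP, within no smaller constant.

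**Keywords** Fractional linear programming · Interval analysis · Dependent data · Optimal value range · Hardness of approximation

**Mathematics Subject Classification** 90C32 · 90C31 · 65G40 · 68Q17

## 1 Introduction

Our subject is the fractional linear program

$$\min\ \frac{u(t)^Tx}{v(t)^Tx}\quad\text{s.t. } x\in M, \tag{1}$$

where $u(t)=u^0+Gt$ and $v(t)=v^0+Ht$ depend on a common parameter vector $t$, and $M$ is described by a linear system with interval data. We ask for the best and the worst optimal value, and for the dependencies between $u$ and $v$ under which these values can be computed or approximated.

**State-of-the-art** For interval linear programs with $m$ equations and nonnegative variables, Rohn's formulae give the best optimal value by one linear program (LP) and the worst by $2^m$ LPs (Fiedler et al. 2006, Chap. 3). The latter value is NP-hard to compute; see also Gabrel et al. (2010). Generalized fractional programs with independent intervals were treated by Hladík (2010). Robust fractional programs, which concern the worst case, were studied by Jeyakumar et al. (2013) and Gorissen (2015); the latter handles dependent numerators and denominators by a parametric search.

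The closest work is Mostafaee and Hladík (2020). It considers two objective functions with a repeated interval vector $p\in\mathbb R^k$:

$$\frac{p^Tx+q_1^Ty+c}{p^Tx+q_2^Ty+d}, \tag{2}$$

$$\frac{p^Tx+q_1^Ty+c}{q_2^Tx+p^Ty+d}. \tag{3}$$

Its main result, Theorem 1, concerns (2) with equations. For (3), it gives an exponential formula for the lower bound and raises the question of effective approximation.

Our hardness results have several precursors. Norm maximization over polytopes is NP-hard (Mangasarian and Shiau 1986) and hard to approximate (Brieden 2002). Two-prover proof systems were applied to quadratic programming by Feige and Lovász (1992) and Bellare and Rogaway (1995). The principle of turning a relaxation gap into a hardness gap is best known from Raghavendra (2008), in a different setting and under the unique games conjecture.

**Notation** An interval matrix is a set $\boldsymbol A=\{A:\underline A\le A\le\overline A\}$, with inequalities taken entrywise. For $z\in\{\pm1\}^m$, the matrix $A_z\in\boldsymbol A$ takes its $i$th row from $\underline A$ if $z_i=1$, and from $\overline A$ otherwise. We write $G_{j*}$ and $G_{*l}$ for rows and columns, $e$ for the all-ones vector, and $e_j$ for the unit vectors. Complexity statements refer to rational data, and "poly" denotes a polynomial in the input size.

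**An interval fractional linear programming problem** We write $x=(x_0,\dots,x_n)$ and fix $x_0=1$. Thus column 0 carries the constant terms of the objective and the negated right-hand side. In the basic case,

$$M=M(A):=\{x\ge0:\ x_0=1,\ Ax=0\},\qquad A\in\boldsymbol A,$$

where $\boldsymbol A$ has $m$ rows. Independently of $A$, the vector $t$ ranges over a nonempty polytope $\mathcal T=\{t:Ft\le h\}$. Both (2) and (3) arise with $\mathcal T$ a box. We may assume that the sides of a box are nondegenerate, since constant parameters can be absorbed in $u^0,v^0$.

**The problem formulation** Let $f(A,t)$ be the infimum in (1). We seek

$$\underline f:=\inf_{A\in\boldsymbol A,\,t\in\mathcal T}f(A,t),\qquad \overline f:=\sup_{A\in\boldsymbol A,\,t\in\mathcal T}f(A,t).$$

Throughout, we keep the two assumptions of Mostafaee and Hladík. Our algorithms do not test them.

- (A1) Every instance is feasible.
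- (A2) In every instance, the denominator is positive on the feasible set.

**Content** Sections 2 and 3 give the algorithms, which compare with the earlier ones as follows.

| Objective, constraints | Bound | Mostafaee and Hladík | This paper |
|---|---|---|---|
| (2), equations | $\underline f$ | 4 LPs | 1 LP |
| (2), equations | $\overline f$ | $2^{m+2}$ LPs | $2^m+2$ LPs |
| (3), inequalities | $\underline f$ | $2^{k+1}$ LPs | $2^k$ LPs |
| (3), inequalities | $\overline f$ | 2 nonlinear programs | polynomial time |
| general (1), $m$ equations and any inequalities | $\overline f$ | not covered | time $2^m\cdot$ poly |

Section 4 contains our principal contribution. It determines, for every repeated dependency pattern, how well $\underline f$ can be enclosed in polynomial time unless P = NP. In particular, it answers the approximation question for (3) with nonnegative objective data. Section 5 does the same for revenue efficiency.

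## 2 Equality constrained feasible set

We start with three standard facts. The first goes back to Oettli and Prager (1964), and the last is Rohn's sign argument.

**Lemma 1** *(a) The union of all sets $M(A)$ is*
$$\mathcal M:=\{x\ge0:\ x_0=1,\ \underline Ax\le0\le\overline Ax\}.$$

*(b) For $\theta\in\mathbb R$, we have $f(A,t)\ge\theta$ if and only if $A^Tw\le u(t)-\theta v(t)$ for some $w$.*

*(c) We have $f(A,t)\le\max_z f(A_z,t)$.*

*Proof* (a) For $x\ge0$, the product $Ax$ ranges over the whole box $[\underline Ax,\overline Ax]$.

(b) By (A2), $f(A,t)\ge\theta$ means that $(u(t)-\theta v(t))^Tx\ge0$ on $M(A)$. By (A1), the closed cone generated by $M(A)$ is $\{x\ge0:Ax=0\}$. Now apply the Farkas lemma.

(c) If $\theta=f(A,t)$ is finite, take $w$ from (b) and $z$ with $z_iw_i\ge0$ for all $i$. Then $A_z^Tw\le A^Tw$, so $f(A_z,t)\ge\theta$ by (b). □

Let $U:=\{(u(t),v(t)):t\in\mathcal T\}$, and let $U_j\subset\mathbb R^2$ be its projection onto the pair $(u_j,v_j)$. The *column hull* of $U$ is

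$$U^\square:=\{(u,v):\ (u_j,v_j)\in U_j\text{ for all }j\}\supseteq U.$$

It retains the dependency between the two coefficients of each variable and discards all other dependencies.

Combining the transformation of Charnes and Cooper (1962) with variable-coefficient columns (Dantzig 1963), we obtain the following LP in the variables $\tilde x,t^0,\dots,t^n$:

$$\begin{aligned}\ell:=\inf\ &\sum_{j=0}^n\big(u^0_j\tilde x_j+G_{j*}t^j\big)\\ \text{s.t. }&\sum_{j=0}^n\big(v^0_j\tilde x_j+H_{j*}t^j\big)=1,\quad Ft^j\le\tilde x_jh\ \ (j=0,\dots,n),\\ &\underline A\tilde x\le0\le\overline A\tilde x,\quad \tilde x\ge0.\end{aligned}\tag{4}$$

The condition governing its exactness is:

- (L) For every $\theta\in\mathbb R$, the set $\{u-\theta v:(u,v)\in U\}$ has an entrywise least element.

This holds, for example, whenever $U=U^\square$. For boxes it has an explicit form. Call the parameter $t_l$ *aligned* if

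$$G_{*l}=\alpha_lg_l,\quad H_{*l}=\beta_lg_l\qquad\text{for some }g_l\ge0\text{ and }\alpha_l,\beta_l\in\mathbb R.$$

If $\beta_l\ne0$, we call $\alpha_l/\beta_l$ its *ratio*.

**Proposition 1** *Let $\mathcal T$ be a box. Then (L) holds if and only if all parameters are aligned.*

*Proof* The $j$th entry of $u(t)-\theta v(t)$ is minimal exactly when $t_l=\underline t_l$ for all $l$ with $G_{jl}-\theta H_{jl}>0$, and $t_l=\overline t_l$ for all $l$ with $G_{jl}-\theta H_{jl}<0$. Hence (L) holds if and only if no vector $G_{*l}-\theta H_{*l}$ has entries of both signs. This is so for aligned parameters.

Conversely, suppose that no such vector has entries of both signs. If $G_{*l}$ and $H_{*l}$ were linearly independent, their projections onto some two coordinates would span $\mathbb R^2$. Then $\alpha G_{*l}+\beta H_{*l}$ would have entries of both signs for a nonempty open set of pairs $(\alpha,\beta)$. Choosing $\alpha\ne0$ and dividing by $\alpha$ gives a contradiction.

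So $G_{*l}=\alpha_lg_l$ and $H_{*l}=\beta_lg_l$ for some $g_l$ and some $(\alpha_l,\beta_l)\neq0$. Taking $\theta$ with $\alpha_l-\theta\beta_l\ne0$ shows that $g_l$ or $-g_l$ is nonnegative. □

For the upper bound, consider the system

$$A_z^Tw\le u(t)-\theta v(t),\qquad Ft\le h, \tag{5}$$

which is linear in $(w,t)$ for fixed $\theta$. Let $\theta_z$ be the supremum of the values $\theta$ for which it is solvable, with $\sup\emptyset=-\infty$. Computing an algebraic number *exactly* means finding its minimal polynomial and an isolating interval.

**Theorem 1** *Under (A1) and (A2), the following hold.*

*(i) We have $\ell\le\underline f$, with equality if (L) holds.*

*(ii) We have $\overline f=\max_{z\in\{\pm1\}^m}\theta_z$. For rational data, $\overline f$ is algebraic or $-\infty$, and it can be computed exactly in time $2^m\cdot\mathrm{poly}$. A randomized version, which is always correct, solves $2^m+\mathrm{poly}$ LPs in expectation.*

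*(iii) Let $\mathcal T$ be a box, and let $\kappa$ parameters be nonaligned. Then $\underline f$ is computable by $2^\kappa$ LPs. If $\kappa=0$ and the parameters have $K$ distinct ratios, then $\overline f$ is computable by at most $2^m+K$ LPs.*

*Proof* (i) Since $\mathcal T$ is nonempty and bounded, $Ft^j\le\tilde x_jh$ means $t^j\in\tilde x_j\mathcal T$, also when $\tilde x_j=0$. A feasible point of (4) with $\tilde x_0>0$ therefore yields $x=\tilde x/\tilde x_0\in\mathcal M$ and $(u,v)\in U^\square$ with $v^Tx=1/\tilde x_0$. Its objective value is $u^Tx/v^Tx$. Conversely, every $x\in\mathcal M$ and $(u,v)\in U^\square$ with $v^Tx>0$ yield such a point, with $\tilde x=x/v^Tx$.

Points with $\tilde x_0>0$ exist by (A1) and (A2). By convexity, they are dense in the feasible set of (4). Thus

$$\ell=\inf\Big\{\frac{u^Tx}{v^Tx}:\ x\in\mathcal M,\ (u,v)\in U^\square,\ v^Tx>0\Big\}. \tag{6}$$

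By Lemma 1(a), $\underline f$ is the same infimum with $U$ in place of $U^\square$. Hence $\ell\le\underline f$.

Assume (L), take $x,u,v$ as in (6), and put $\theta=u^Tx/v^Tx$. Let $(u',v')\in U$ give the least element for this $\theta$. Every pair $(u_j,v_j)$ occurs in some member of $U$, so $u'-\theta v'\le u-\theta v$. Therefore $(u'-\theta v')^Tx\le0$, and (A2) gives $u'^Tx/v'^Tx\le\theta$. So $\underline f\le\ell$.

(ii) By Lemma 1(b), system (5) is solvable if and only if $f(A_z,t)\ge\theta$ for some $t\in\mathcal T$. Thus solvability is preserved when $\theta$ decreases, and $\theta_z=\sup_tf(A_z,t)$. The formula follows from Lemma 1(c). Moreover $\theta_z<\infty$, because the objective at a fixed point of $M(A_z)$ is bounded on $\mathcal T$.

We next bound the complexity of $\theta_z$. A linear system $B\zeta\le b$ is solvable if and only if it has a basic solution. By this we mean a solution with $\zeta_J=B_{IJ}^{-1}b_I$ and all other entries zero, where $B_{IJ}$ is a nonsingular, possibly empty, submatrix. Each slack at such a point is, up to sign, a quotient of minors of $(B\mid b)$. Solvability thus depends only on the signs of these minors.

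For (5), after clearing denominators, the minors are integer polynomials in $\theta$. The determinant expansion gives explicit bounds $D$ on their degrees and $R$ on the absolute values of their coefficients. These bounds are independent of $z$, and $D$ and $\log R$ are polynomial in the input size. A finite $\theta_z$ must be a root of a minor that is not identically zero, since otherwise solvability would be constant near $\theta_z$. In particular, $|\theta_z|<R+1$. By Mignotte's bound on factors, the minimal polynomial of $\theta_z$ has polynomial size.

Kannan et al. (1988) recover the minimal polynomial of an algebraic number in polynomial time from bounds on its degree and height and an approximation with polynomially many bits. Polynomially many bits also isolate the root. It therefore suffices to find $\overline f$ within $\varepsilon=2^{-\mathrm{poly}}$.

Cover $[-R-1,R+1]$ by a grid of step $\varepsilon$ that includes its endpoints. Scan the vectors $z$, and keep as a record the largest grid point at which some system (5) has been solvable. For a new $z$, test the next grid point above the record, or the lowest grid point if there is no record yet. If the test succeeds, update the record by bisection, using polynomially many LPs. At the end, the record is within $\varepsilon$ of $\overline f$, and there is no record exactly when $\overline f=-\infty$. The total time is $2^m\cdot\mathrm{poly}$.

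Following Chan (1999), we may scan in uniformly random order. The $i$th vector then improves the record with probability at most $1/i$. So the expected number of bisections is at most $m+1$.

(iii) For fixed $x\in\mathcal M$, the objective is linear-fractional in $t$ with a positive denominator. It therefore attains its minimum at a vertex of $\mathcal T$. Fix the nonaligned parameters at their endpoints in all $2^\kappa$ ways. Each resulting problem satisfies (L) by Proposition 1 and is solved by one LP by (i).

Now let $\kappa=0$. Let $\tau_1<\dots<\tau_K$ be the ratios, and put $\tau_0=-\infty$, $\tau_{K+1}=\infty$. On $[\tau_i,\tau_{i+1}]$, none of the functions $\alpha_l-\theta\beta_l$ changes sign. Define $t^{(i)}_l=\overline t_l$ if this function is nonnegative there, and $t^{(i)}_l=\underline t_l$ otherwise. For finite $\theta\in[\tau_i,\tau_{i+1}]$, the vector $t^{(i)}$ maximizes all entries of $u(t)-\theta v(t)$. Hence, for such $\theta$ and all $t\in\mathcal T$,

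$$f(A_z,t)\ge\theta\ \Longrightarrow\ f(A_z,t^{(i)})\ge\theta. \tag{7}$$

Start with $i=0$ and $f^*=-\infty$. Process the vectors $z$ one by one, never resetting $i$:

1. Compute $\psi=f(A_z,t^{(i)})$ by one Charnes–Cooper LP, and set $f^*:=\max\{f^*,\psi\}$.
2. If $\psi\ge\tau_{i+1}$, increase $i$ by one and return to Step 1. Otherwise pass to the next $z$.

Since $\psi<\infty$, the index $i$ increases at most $K$ times. So at most $2^m+K$ LPs are solved. Throughout, $\tau_i\le f^*\le\overline f$.

When we leave $z$, we have $\psi<\tau_{i+1}$. Take any $t$ with $f(A_z,t)>\tau_i$, and apply (7) with $\theta=\min\{f(A_z,t),\tau_{i+1}\}$. This gives $\theta\le\psi<\tau_{i+1}$, so $f(A_z,t)=\theta\le f^*$. For the remaining $t$, we have $f(A_z,t)\le\tau_i\le f^*$. By Lemma 1(c), the final value of $f^*$ is $\overline f$. □

In (2), all parameters are aligned. The entries of $p$ have ratio 1, those of $q_2$ and $d$ have ratio 0, and those of $q_1$ and $c$ have no ratio. So $K\le2$, and the cost is

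- one LP for $\underline f$,
- at most $2^m+2$ LPs for $\overline f$.

In this case each $t^j$ in (4) needs at most two entries, so (4) has $O(n)$ variables.

## 3 Inequality constrained feasible set

We now add interval inequalities $Cx\le0$, where $C\in\boldsymbol C$ varies independently of the other data. The number $m$ still counts only the equations, and it may be zero.

**Theorem 2** *Under (A1) and (A2), Theorem 1 remains valid after the following changes. Add $\underline C\tilde x\le0$ to (4), and replace $A_z^Tw$ in (5) by $A_z^Tw-\overline C^T\lambda$ with $\lambda\ge0$. In particular, for $m=0$ and rational data, $\overline f$ is computable exactly in polynomial time.*

*Proof* As $x\ge0$, the matrix $\underline C$ gives the largest feasible set for each $A$, and $\overline C$ gives the smallest. So the union in Lemma 1(a) acquires the constraint $\underline Cx\le0$, and for $\overline f$ we may fix $C=\overline C$. The Farkas system in Lemma 1(b) becomes
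$$A^Tw-\overline C^T\lambda\le u(t)-\theta v(t),\qquad\lambda\ge0.$$
The proof of Lemma 1(c) is unchanged. The proof of Theorem 1 now applies with these modified statements. □

For (3) with inequalities, only the entries of $p$ can be nonaligned. The cost is thus

- at most $2^k$ LPs for $\underline f$,
- polynomial time for $\overline f$.

*Example 1* Minimize $(px+2y)/(x+py)$ subject to $x+y=1$, $x,y\ge0$, where $p\in[1,2]$. The optimal value is $\min\{p,2/p\}$, so $\overline f=\sqrt2$. Hence for (3), the bound $\overline f$ need not be the value of any LP with rational data, and algebraic numbers cannot be avoided.

## 4 Limits of extension and approximation

We show that discarding all dependencies between different columns, as (4) does, is the best that a polynomial method can guarantee.

A *pattern* is a fixed nonempty rational polytope $W\subset\mathbb R^r\times\mathbb R^r$. Its projections $W_j$, its column hull $W^\square$ and condition (L) are defined as for $U$. A *$W$-program* is a problem

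$$\min\ \frac{c+\sum_{i=1}^N(u^i)^Tx^i}{d+\sum_{i=1}^N(v^i)^Tx^i}\quad\text{s.t. }(x^1,\dots,x^N,\mu)\in Q, \tag{8}$$

in which the pairs $(u^i,v^i)\in W$ vary independently. Here $c,d$ are rational, $x^i\in\mathbb R^r$, and $\mu$ is a vector of auxiliary variables. The set $Q$ is a nonempty polytope, given by nonnegativity and by rational equations without uncertainty. We require the denominator to be positive on $Q$ even for $(u^i,v^i)\in W^\square$.

Given $c,d$, call $\xi\in\mathbb R^r$ *admissible* if $\xi\ge0$ and $d+v^T\xi>0$ on $W^\square$. For such $\xi$, put

$$\varphi(\xi):=\min_{(u,v)\in W}\frac{c+u^T\xi}{d+v^T\xi},\qquad \varphi^\square(\xi):=\min_{(u,v)\in W^\square}\frac{c+u^T\xi}{d+v^T\xi}.$$

Thus $\varphi(\xi)$ and $\varphi^\square(\xi)$ are the true and the relaxed value for a single block.

**Theorem 3** *Let $W$ be any pattern.*

*(i) For every $W$-program, an optimal solution of (4) provides an admissible $\xi$ with*
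$$\varphi^\square(\xi)=\ell\le\underline f\le\varphi(\xi).$$

*(ii) Fix rational $c,d$, a rational admissible $\xi$, and a rational $\beta$ with $\varphi^\square(\xi)\le\beta<\varphi(\xi)$. It is strongly NP-hard to distinguish $W$-programs with $\underline f=\varphi^\square(\xi)$ from those with $\underline f>\beta$. This holds even for programs with constants $c,d$ in which $\sum_ix^i=\xi$ on all of $Q$.*

So the enclosure in (i) cannot be narrowed in polynomial time at any rational $\xi$, unless P = NP.

We use the following form of the PCP and parallel repetition theorems (Arora et al. 1998; Raz 1998).

**Label Cover** *For every $\eta>0$, there are finite sets $\Sigma,\Sigma'$ and a polynomial-time algorithm with the following property. It maps a 3-CNF formula to a bipartite graph with a nonempty edge set, together with a map $\psi_{ss'}:\Sigma\to\Sigma'$ for each edge $(s,s')$. Label left vertices from $\Sigma$ and right vertices from $\Sigma'$, and call an edge satisfied if $\psi_{ss'}$ sends the label of $s$ to that of $s'$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, no labelling satisfies more than an $\eta$ fraction of them.*

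The next lemma shows that it is hard to tell whether a prescribed average is made up of unit vectors or of nearly identical vectors.

**Lemma 2** *Fix a rational probability vector $\pi\in\mathbb R^r$ and $\delta>0$. From a 3-CNF formula, one can construct in polynomial time a nonempty polytope*
$$P=\{\mu\ge0:\ e^T\mu=1,\ E\mu=0\}$$
*and nonnegative matrices $T_1,\dots,T_N$ with $r$ rows, with the following properties.*

*(a) For all $\mu\in P$, each $T_i\mu$ is a probability vector and $\frac1N\sum_iT_i\mu=\pi$.*

*(b) If the formula is satisfiable, then for some $\mu\in P$ all $T_i\mu$ are unit vectors.*

*(c) Otherwise, $\frac1N\sum_i\|T_i\mu-\pi\|_1\le\delta$ for all $\mu\in P$.*

*The entries of $E$ and $T_i$ are rational, with polynomially bounded numerators and denominators.*

*Proof* Apply Label Cover with $\eta=\delta^2/r$. Consider families of probability vectors $\mu_s$ on $\Sigma$ and $\mu_{s'}$ on $\Sigma'$, one for each vertex, such that

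$$\mu_{s'}(a')=\sum_{a:\ \psi_{ss'}(a)=a'}\mu_s(a)\qquad\text{for all edges }(s,s')\text{ and all }a'\in\Sigma'. \tag{9}$$

Concatenate these vectors and divide by the number of vertices. The resulting vectors $\mu$ form a polytope $P$ of the required form: the system $E\mu=0$ expresses (9) and the equality of the masses at all vertices.

A labelling that satisfies all edges gives a point of $P$. So if $P$ is empty, which one LP detects, the formula is unsatisfiable. In that case, output $P=\{1\}$, $E=0$, $N=1$ and $T_1=\pi$ instead.

Otherwise, let $J$ be a common denominator of the entries of $\pi$. Fix a list $j_1,\dots,j_J$ in which each index $j$ occurs $J\pi_j$ times. Let $i$ run over all pairs consisting of an edge $(s,s')$ and a map $\sigma:\Sigma\to\{1,\dots,J\}$. Define

$$T_i\mu:=\sum_{a\in\Sigma}\mu_s(a)\,e_{j_{\sigma(a)}}.$$

The number $N$ is a constant multiple of the number of edges. Each entry of $T_i$ is zero or the number of vertices.

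For a uniformly random $\sigma$, the vectors $e_{j_{\sigma(a)}}$, $a\in\Sigma$, are independent with mean $\pi$. This proves (a). The point given by a satisfying labelling proves (b).

For (c), independence gives

$$\mathbb E_\sigma\|T_i\mu-\pi\|_2^2=(1-\|\pi\|_2^2)\sum_a\mu_s(a)^2\le\sum_a\mu_s(a)^2. \tag{10}$$

Now label each vertex independently according to its probability vector. By (9), an edge $(s,s')$ is satisfied with probability

$$\sum_a\mu_s(a)\,\mu_{s'}(\psi_{ss'}(a))\ge\sum_a\mu_s(a)^2.$$

If the formula is unsatisfiable, the average of the left-hand side over the edges is at most $\eta$. With (10), this gives $\frac1N\sum_i\|T_i\mu-\pi\|_2^2\le\eta$. By the Cauchy–Schwarz inequality, $\frac1N\sum_i\|T_i\mu-\pi\|_1\le\sqrt{r\eta}=\delta$. □

*Proof of Theorem 3* (i) Fix a point of $Q$ and put $\xi=\sum_ix^i$. As the pairs $(u^i,v^i)$ range over $W^\square$, the pair (numerator, denominator) ranges over

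$$(c,d)+\sum_j\sum_ix^i_jW_j=(c,d)+\sum_j\xi_jW_j,$$

where the equality uses the convexity of $W_j$. Hence $\xi$ is admissible, and the least relaxed value at this point is $\varphi^\square(\xi)$.

By (6), $\ell$ is the minimum of $\varphi^\square(\xi)$ over the compact set $Q$. Since $Q$ is bounded, every feasible point of (4) has $\tilde x_0>0$. So an optimal solution of (4) gives a minimizer. At this minimizer, using one and the same pair from $W$ in all blocks gives $\underline f\le\varphi(\xi)$.

(ii) Since $\varphi^\square(\xi)<\varphi(\xi)$, we have $S:=e^T\xi>0$. Put

$$\Delta:=\min_{(u,v)\in W}\big(c-\beta d+(u-\beta v)^T\xi\big),\qquad \Lambda:=\max_{(u,v)\in W}\|u-\beta v\|_\infty.$$

We have $\Delta>0$ because $\beta<\varphi(\xi)$. Apply Lemma 2 with $\pi=\xi/S$ and a constant $\delta>0$ such that $S\Lambda\delta<\Delta$. Define $Q$ by

$$\mu\in P,\qquad x^i=\frac SN\,T_i\mu\quad(i=1,\dots,N).$$

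By Lemma 2(a), $\sum_ix^i=\xi$ on $Q$. So this is a $W$-program, and $\ell=\varphi^\square(\xi)$. Its data have polynomially bounded numerators and denominators.

Suppose that the formula is satisfiable. Take $\mu$ from Lemma 2(b), and let $(u^*,v^*)\in W^\square$ attain $\varphi^\square(\xi)$. Each $x^i$ is a multiple of some $e_j$. For this $j$, choose $(u^i,v^i)\in W$ with $(u^i_j,v^i_j)=(u_j^*,v_j^*)$. The objective then equals
$$\frac{c+u^{*T}\xi}{d+v^{*T}\xi}=\varphi^\square(\xi).$$
Since $\underline f\ge\ell$, we get $\underline f=\varphi^\square(\xi)$.

Suppose that the formula is unsatisfiable. At every point of $Q$ and in every instance, the numerator minus $\beta$ times the denominator equals

$$\frac1N\sum_i\big(c-\beta d+(u^i-\beta v^i)^T\xi\big)+\frac SN\sum_i(u^i-\beta v^i)^T(T_i\mu-\pi).$$

By Lemma 2(c), this is at least $\Delta-S\Lambda\delta>0$. By compactness, $\underline f>\beta$. □

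The first consequence is that (L) is the exact boundary of tractability.

**Corollary 1** *If $W$ satisfies (L), then $\underline f=\ell$ for all $W$-programs. Otherwise, computing $\underline f$ for $W$-programs is strongly NP-hard, even within some fixed absolute error. For a pattern generated by a box of parameters, the first case occurs exactly when all parameters are aligned.*

*Proof* Condition (L) passes to products, so the first claim follows from Theorem 1(i). The last claim is Proposition 1.

Suppose that (L) fails. By compactness of $W$, the set of $\theta$ for which a least element exists is closed. So (L) fails at some rational $\theta$. Then

$$\omega:=\min_W(u-\theta v)^Te>\sum_j\min_W(u_j-\theta v_j)=\min_{W^\square}(u-\theta v)^Te,$$

since equality would make a minimizer on the left a least element. Take a rational $d$ so large that $\xi=e$ is admissible, and put $c=\theta d-\omega$. Then $\varphi(e)=\theta>\varphi^\square(e)$. Apply Theorem 3(ii) with $\beta$ strictly between these values. □

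We say that $\tilde f$ *approximates $\underline f$ within $\gamma$* if $\tilde f\le\underline f\le\gamma\tilde f$.

**Corollary 2** *Fix $W,c,d$, and consider the $W$-programs with these constants and $\ell>0$, assuming that some exist. Put*
$$\gamma:=\sup\{\varphi(\xi)/\varphi^\square(\xi):\ \xi\text{ admissible},\ \varphi^\square(\xi)>0\}.$$
*If $\gamma$ is finite, then $\ell$ approximates $\underline f$ within $\gamma$. Approximation within any constant $\gamma'$ with $1\le\gamma'<\gamma$ is NP-hard.*

*Proof* The first claim is Theorem 3(i). The vectors $\xi$ in the supremum form a relatively open subset of the nonnegative orthant, on which $\varphi$ and $\varphi^\square$ are continuous. So there are rational $\xi$ and $\beta$ with $0<\gamma'\varphi^\square(\xi)\le\beta<\varphi(\xi)$. An approximation within $\gamma'$ is at most $\varphi^\square(\xi)$ in the first case of Theorem 3(ii), and exceeds $\varphi^\square(\xi)$ in the second. □

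We can now answer the approximation question of Mostafaee and Hladík.

**Corollary 3** *Let $\rho>1$ be rational. Consider (3) under (A1) and (A2), with nonnegative objective data and $\overline p\le\rho\underline p$. Then $\ell\le\underline f\le\rho\ell$. Approximation within any constant smaller than $\rho$ is NP-hard, even if $q_1=q_2=0$, $c=d=0$ and the constraints have no uncertainty.*

*Proof* In (6), the numerator is at least $\underline p^Tx+\underline{q_1}^Ty+\underline c\ge0$. The denominator is at most $\rho(\overline{q_2}^Tx+\underline p^Ty+\overline d)$. The quotient of these two expressions is $1/\rho$ times an objective value of an instance. Thus $\ell\ge\underline f/\rho$.

For hardness, take $W=\{((p,0),(0,p)):1\le p\le\rho\}$ and $c=d=0$. At $\xi=(1,1)$, we have $\varphi(\xi)=1$ and $\varphi^\square(\xi)=1/\rho$, so Corollary 2 applies. These $W$-programs have the form (3): pair each auxiliary variable with a new variable fixed at zero, and give the pair the coefficient $p_i=0$. Equations may be written as pairs of inequalities, as their data are exact. □

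Finally, we show that the exponentials in Theorems 1 and 2 have the right base. The strong exponential time hypothesis (SETH; Impagliazzo and Paturi 2001) implies that, for each $\varepsilon\in(0,1)$, satisfiability of CNF formulas in $k$ variables cannot be decided in time $(2-\varepsilon)^k\cdot\mathrm{poly}$. The encoding below is of the kind commonly used for norm maximization.

**Proposition 2** *Assume SETH, and let $\varepsilon\in(0,1)$. Under (A1) and (A2), there is no algorithm computing*

*(i) $\overline f$ for (2) with $m$ equations in time $(2-\varepsilon)^m\cdot\mathrm{poly}$;*

*(ii) $\underline f$ for (3) with inequalities in time $(2-\varepsilon)^k\cdot\mathrm{poly}$.*

*Proof* After removing tautologies and propagating unit clauses, we may assume that each clause contains at least two distinct variables. Let $s_j\in\{0,\pm1\}^k$ be the sign vector of the $j$th clause. The polytope

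$$Z=\{w\in[-1,1]^k:\ s_j^Tw\ge2-\|s_j\|_1\text{ for all }j\}$$

contains 0, and its $\pm1$ points are the satisfying assignments. So the formula is satisfiable if and only if $\max_Z\|w\|_1=k$.

(i) Use the denominator 1 and the program

$$\min\ e^Tx^++e^Tx^-+\sum_j(\|s_j\|_1-2)y_j\quad\text{s.t. }x^+-x^--\sum_jy_js_j=b,\quad x^\pm,y\ge0,$$

with $b\in[-1,1]^k$. It is always feasible, and its dual is $\max_Zb^Tw$. Hence $m=k$ and $\overline f=\max_Z\|w\|_1$.

(ii) Use the constraints $x+y=e$, $x,y\ge0$ and $x-y\in Z$. Let $p\in[1,3]^k$, $q_1=q_2=2e$, $c=k$ and $d=0$. The denominator is positive. The numerator minus the denominator equals $k+(p-2e)^T(x-y)$, whose minimum over $p$ is $k-\|x-y\|_1$. So $\underline f\le1$ if and only if the formula is satisfiable. □

## 5 Application to revenue efficiency measures

Let the columns of $X$ and $Y$ be the inputs and outputs of a set of decision making units, one of which is $(x_o,y_o)$. Its revenue efficiency at prices $p>0$ is given by

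$$\frac1{RE_o(p)}=\max\Big\{\frac{p^TY\lambda}{p^Ty_o}:\ X\lambda\le x_o,\ e^T\lambda=1,\ \lambda\ge0\Big\}.$$

Incomplete price information in efficiency analysis was studied by Kuosmanen and Post (2001) and Camanho and Dyson (2005). For interval prices, Mostafaee and Hladík (2020) compute the pessimistic value $\underline{RE}_o:=\min_{p\in\boldsymbol p}RE_o(p)$ by one LP for each vertex of $\boldsymbol p$. Testing $\underline{RE}_o=1$ is a case of testing necessary optimality, a problem that is co-NP-complete in general (Hladík 2012). We determine the exact approximation threshold.

**Theorem 4** *Let all inputs and outputs be positive, and let $0<\underline p\le\overline p\le\rho\underline p$ with $\rho>1$ rational. Then*

$$RE_o(\underline p)/\rho\le\underline{RE}_o\le RE_o(\underline p).$$

*For every fixed $\varepsilon>0$ with $1/\rho+\varepsilon<1-\varepsilon$, it is NP-hard to distinguish $\underline{RE}_o\le1/\rho+\varepsilon$ from $\underline{RE}_o\ge1-\varepsilon$, even if all price intervals are $[1,\rho]$.*

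*Proof* The bounds follow from $p^TY\lambda\le\rho\,\underline p^TY\lambda$ and $p^Ty_o\ge\underline p^Ty_o$.

For hardness, apply Lemma 2 with $\pi=e/r$ and a rational $\delta\in(0,1)$. Let $T$ be the matrix obtained by stacking $rT_1,\dots,rT_N$; it has $rN$ rows. Let $y_o=e$, and let $x_o$ be a constant vector whose entries exceed all $|E_{ij}|$. For each coordinate $a$ of $\mu$, add a unit with input and output

$$x_o+\begin{pmatrix}E_{*a}\\-E_{*a}\end{pmatrix}\qquad\text{and}\qquad(1-\delta)T_{*a}+\delta e.$$

All data are positive. The feasible vectors $\lambda$ are exactly $(\lambda_o,(1-\lambda_o)\mu)$ with $\lambda_o\in[0,1]$ and $\mu\in P$. Therefore

$$\frac1{RE_o(p)}=\max\Big\{1,\ \delta+(1-\delta)\max_{\mu\in P}\frac{p^TT\mu}{p^Te}\Big\}.$$

If the formula is satisfiable, some $T\mu$ has $N$ entries equal to $r$ and all others zero. Set the price to $\rho$ on these entries and to 1 elsewhere. Then $p^TT\mu/p^Te=\rho r/(r-1+\rho)$, so

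$$\underline{RE}_o\le\frac{r-1+\rho}{(1-\delta)\rho r}.$$

If the formula is unsatisfiable, then $\|T\mu-e\|_1\le rN\delta$ on $P$, while $p^Te\ge rN$. So $p^TT\mu/p^Te\le1+\rho\delta$, and $\underline{RE}_o\ge1/(1+\rho\delta)$.

It remains to choose the constant $r$ large and the constant $\delta$ small. □

Thus, unless P = NP, no polynomial method guarantees a better constant factor than a single evaluation at the prices $\underline p$.

## 6 Conclusion

For feasible instances with positive denominators, affine dependencies in the objective affect the two bounds differently. The upper bound is always computable in time $2^m\cdot\mathrm{poly}$, and the base 2 is optimal under SETH. The lower bound is the value of one LP under condition (L). For every repeated pattern violating (L), it is strongly NP-hard, and that same LP gives the best polynomial-time enclosure unless P = NP.

The hardness results are worst-case statements over general feasible polytopes. Better guarantees may exist for structured feasible sets. Dependencies that involve the constraint coefficients are not covered here.
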